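\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype,hyperref}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ST}{\overline{\mathbb{S}}_T}
\newcommand{\cont}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\fakeQED}{\hspace*{\fill}$\square$}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
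\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Existence and Non-Existence of Optimal Strategies\\ for Investment with Costly Expert Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with power utility holds a bounded fraction of wealth in one stock and may pay for noisy expert opinions on its hidden finite-state drift. Knochenhauer, Merkel and Zhang identified the value function of this problem with the viscosity solution of its dynamic programming equation and constructed optimal strategies. For both conclusions they assumed that a certain feedback equation has a pathwise unique strong solution. We show that the first conclusion holds without this assumption and that the second does not. Optimal strategies exist from all initial states if and only if, from each state in the continuation region, the value process can be kept a martingale for some positive random time. This condition can fail. For a constant hidden drift $\pm1$, unit volatility, Gaussian opinions, relative risk aversion in $(1/2,1)$ and suitable portfolio bounds, we construct a time-dependent cost function for which no optimal strategy exists on an open set of initial states. Independent randomization does not restore existence.
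\end{abstract}

\section{Introduction}

Portfolio choice with an unobservable drift is a classical application of filtering; see \cite{KZ} for a static drift and \cite{RB,SH} for a drift driven by a hidden Markov chain. Prices reveal the drift only slowly, which has led to models with further sources of information, such as expert opinions arriving at exogenous times \cite{FGW} or a continuous signal whose precision has to be paid for \cite{LWX}. Knochenhauer, Merkel and Zhang \cite{KMZ} let the investor decide when to buy an opinion
\[
 Z=q\mu_t+(1-q)\cN
\]
on the current drift $\mu_t$, and at which quality $q$. Here $\cN$ is independent noise, and a fee is deducted from wealth.

It is shown in \cite{KMZ} that the associated quasi-variational inequalities have a unique continuous viscosity solution $V^+$, and that $V^+$ dominates the value function $V$. The main result, \cite[Theorem 5.6]{KMZ}, states that $V=V^+$ and that an optimal strategy exists from every initial state. It requires \cite[Assumption 1]{KMZ}: the degenerate state equation, closed by a merely measurable feedback map taken from \cite{HL}, must have a pathwise unique strong solution. No conditions on the data are given that ensure this. The assumption is presented as a technical convenience, which could be avoided by a weak formulation or by additional independent randomness. In this article we determine what remains true without it, keeping the original class of strategies. The model and the results we take from \cite{KMZ} are collected in Section~\ref{sec:model}.

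In Section~\ref{sec:value} we prove that $V=V^+$ for all parameters allowed in \cite{KMZ} (Theorem~\ref{th:value}). The proof combines the superharmonic approach to impulse control \cite{BCS,Chr} with the classical reduction to a stopping problem with implicit reward. Related results for other models can be found in \cite{CKM,ET,Sey}. We then replace Assumption~1 by a necessary and sufficient condition (Theorem~\ref{th:criterion}). Optimal strategies exist from all initial states exactly if, from each state in the continuation region, some trading strategy keeps the value process a martingale for a positive random time. No feedback form, no uniqueness and no lower bound on that time are required. The condition holds automatically wherever $V$ is locally strictly concave in wealth.

Our main contribution, in Section~\ref{sec:example}, is that the condition can fail. We take a constant hidden drift $\pm1$, unit volatility, Gaussian noise, any horizon and any relative risk aversion $\alpha\in(1/2,1)$. The portfolio constraint is any compact interval that contains $[-1/\alpha,1/\alpha]$ and has a sufficiently small positive midpoint. We construct a locally Lipschitz, time-dependent cost function for which no strategy is optimal on an open set of initial states (Theorem~\ref{th:main}). Hence the existence statement of \cite[Theorem 5.6]{KMZ} is false without an extra hypothesis, and independent randomness does not repair it (Remark~\ref{rem:random}). The reason is that the choice between qualities makes the value function locally convex in wealth. Before buying, the investor therefore wants to hold an extreme position, long on one side of a surface and short on the other. Doing so exactly amounts to solving Tanaka's equation $\rd z=\sgn(z)\,\rd b$ in the filtration of $b$, which is impossible.

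Control problems without strong optimizers are known. The closest examples we are aware of are the Bayesian adaptive control problem of Bene\v{s}, Karatzas and Rishel \cite{BKR} and the examples of Wang and Zhang \cite[Section 5.1]{WZ}. On the other hand, Cox and Robinson \cite{CR} study a problem whose value is attained by a strong control although the optimal feedback equation has no strong solution. Disproving Assumption~1 would therefore not be enough for our purpose.

The difficulty in the present model is that the dynamics and the strictly concave utility are prescribed, and that the value function is not explicit. An approximation of the value function would not suffice, because a thin layer in which both extreme positions are optimal would allow a strong solution. We therefore prescribe an exact local solution of the dynamic programming equation and define the fee as the highest reservation price compatible with it. Designing a cost to implement a given behavior is an idea familiar from inverse optimal stopping \cite{KS}. Two further points have to be settled here. The states at which the fee is acceptable must enclose the controlled process, and the value after a purchase must be known exactly although further purchases are allowed.

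We do not decide whether existence can also fail for time-independent costs or irreducible chains, and we do not study the weak formulation.

\section{Formulation of the Problem and Known Results}\label{sec:model}

\subsection{The Model}

Fix $T>0$, $\alpha\in(0,1)$, $\mu\in\R^N$, $\sigma>0$ and a non-degenerate compact interval $\Pi\ni0$. Let $Y$ be a Markov chain on the unit vectors of $\R^N$ with generator $Q$, let $B$ be a Brownian motion, and let $(\cN_k)_{k\in\N}$ be i.i.d.\ with continuous density $\phi$. These objects are independent, and the stock price satisfies $\rd S_s=S_s[\mu^\intercal Y_s\rd s+\sigma\rd B_s]$. A \emph{cost function} is a continuous map $K:[0,T]\times[0,1)\to(0,\infty)$ that is bounded away from zero, is strictly increasing in $q$, and tends to infinity as $q\uparrow1$, uniformly in time.

Let $\Delta^N$ be the probability simplex and $\ST:=[0,T]\times[0,\infty)\times\Delta^N$. In the problem with initial state $(t,x)=(t,w,p)\in\ST$, observation starts at time $t$, the initial wealth is $w$, and $Y_t$ has law $p$. A strategy $u$ consists of a $\Pi$-valued process $\pi$, times $t\le\tau_1\le\tau_2\le\dots\le\infty$ and qualities $q_k\in[0,1)$. On $\{\tau_k\le T\}$ the investor receives $Z_k=q_k\mu^\intercal Y_{\tau_k}+(1-q_k)\cN_k$ at time $\tau_k$, and wealth follows
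\[
 \rd W_s=\pi_sW_s\bigl[\mu^\intercal Y_s\rd s+\sigma\rd B_s\bigr]-\sum_{k}K(\tau_k,q_k)\delta_{\tau_k}(\rd s).
\]
We write $\cY^k$ for the filtration generated by the stock returns and the first $k$ opinions, and $\cY$ for the one generated by the returns and all opinions. Filtrations are augmented in the usual way. The strategy is \emph{admissible} if $\pi$ is $\cY$-progressive, each $\tau_k$ is a $\cY^{k-1}$-stopping time, each $q_k$ is $\cY^{k-1}_{\tau_k}$-measurable, and $W\ge0$. We set
\[
 U(w):=\frac{w^{1-\alpha}}{1-\alpha},\qquad \cJ(u;t,x):=\E[U(W_T)],\qquad V(t,x):=\sup_{u\text{ admissible}}\cJ(u;t,x).
\]
By \cite[Lemmas 2.4 and 3.2]{KMZ}, an admissible strategy makes finitely many purchases almost surely, and $\E[\sup_sW_s^2]\le C(1+w^2)$ for a constant $C$ that does not depend on the strategy.

\subsection{The Full Information Problem}

The following facts are from \cite[Section 3]{KMZ}. Between purchases, the pair $X=(W,p)$ of wealth and conditional law of $Y$ solves
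\begin{equation}\label{eq:sde}
 \rd W_s=\pi_sW_s\bigl[\mu^\intercal p_s\rd s+\sigma\rd I_s\bigr],\qquad
 \rd p_s=Q^\intercal p_s\rd s+\tfrac1\sigma\bigl(\diag[\mu]-\mu^\intercal p_s\bigr)p_s\rd I_s.
\end{equation}
More precisely, let $\xi_k$ be the state immediately after the $k$-th purchase, with $(\tau_0,\xi_0):=(t,x)$. Since $\cY$ and $\cY^k$ agree before $\tau_{k+1}$, the control $\pi\ind_{[\tau_k,\tau_{k+1})}$ has a $\cY^k$-progressive version. On $[\tau_k,\tau_{k+1})$ the state is the solution $X^k$ of \eqref{eq:sde} with this control, started at $(\tau_k,\xi_k)$ and driven by the innovation process $I^k$, which is a $\cY^k$-Brownian motion. The filtration $\cY^0$ is generated by $I^0$, because the filter equation has a unique strong solution.

A quality $q$ is \emph{affordable} at $(t,w,p)$ if $K(t,q)\le w$. In that case we define, for measurable $h\ge0$,
\[
 \cM_q[h](t,w,p):=\sum_{i=1}^Np^i\,\E\Bigl[h\Bigl(t,\,w-K(t,q),\,\Xi\bigl(q\mu^i+(1-q)\cN_1,p,q\bigr)\Bigr)\Bigr],
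\]
where $\Xi(z,p,q)\in\Delta^N$ has components proportional to $p^i\phi((z-q\mu^i)/(1-q))$. Bayes' rule gives
\begin{equation}\label{eq:jump}
 \E\bigl[h(\tau_{k+1},\xi_{k+1})\,\big|\,\cY^k_{\tau_{k+1}}\bigr]=\cM_{q_{k+1}}[h](\tau_{k+1},X^k_{\tau_{k+1}})\quad\text{on }\{\tau_{k+1}\le T\}.
\end{equation}
Let $\cM[h]$ be the supremum of $\cM_q[h]$ over affordable $q$, with value $-1$ if there is none. If $\mathcal A^\pi$ denotes the generator of \eqref{eq:sde}, the dynamic programming equation reads
\begin{equation}\label{eq:qvi}\tag{HJBQVI}
 \min\Bigl\{-h_t-\max_{\pi\in\Pi}\mathcal A^\pi h,\ h-\cM[h]\Bigr\}=0.
\end{equation}

Let $\cC$ be the set of continuous $h:\ST\to[0,\infty)$ with $h\le C(1+w^{1-\alpha})$ for some $C$. We call $h\in\cC$ \emph{superharmonic} if $h(s,X_s)$ is a supermartingale for every solution of \eqref{eq:sde} with a $\Pi$-valued progressive control and a square-integrable initial state, on any filtered space. It suffices to check that $\E[h(s,X_s)]\le h(t,x)$ for constant controls and deterministic $t\le s$ and $X_t=x$. Indeed, conditioning extends this to piecewise constant controls, and these are dense.

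The next statement collects results from Section~4 of \cite{KMZ}, in particular Lemma~4.2, the discussion after Definition~4.7 and Corollary~4.10, together with the selection of $\hat q$ in Section~5.2 there. None of them uses Assumption~1.

\begin{theorem}[\cite{KMZ}]\label{th:known}
Among the superharmonic $h\in\cC$ with $h\ge\cM[h]$ and $h(T,\cdot)\ge U$ there is a smallest one, $V^+$. It satisfies $V^+(T,\cdot)=U$ and $V^+(t,0,p)=0$, and it is the only viscosity solution of \eqref{eq:qvi} in $\cC$ with these boundary values. Moreover, $V\le V^+$. On $\{w\ge K(t,0)\}$ the function $\cM[V^+]$ is continuous, and the supremum defining it is attained by a Borel map $\hat q$.
\end{theorem}

We need a refinement of the inequality $V\le V^+$.

\begin{lemma}\label{lem:upper}
Let $u$ be admissible for $(t,x)$ and let $\theta$ be a $\cY^0$-stopping time with $t\le\theta\le\tau_1\wedge T$. Then
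\[
 \cJ(u;t,x)\le\E\Bigl[\ind_{\{\theta<\tau_1\}}V^+(\theta,X^0_\theta)+\ind_{\{\theta=\tau_1\}}\cM_{q_1}[V^+](\theta,X^0_\theta)\Bigr].
\]
\end{lemma}

\begin{proof}
Set
\begin{equation}\label{eq:ak}
 a_k:=\E\bigl[\ind_{\{\tau_k\le T\}}V^+(\tau_k,\xi_k)\bigr],\qquad A_k:=\{\tau_k\le T<\tau_{k+1}\}.
\end{equation}
Superharmonicity, $V^+\ge\cM[V^+]$ and \eqref{eq:jump} give $a_k\ge\E[\ind_{A_k}U(W_T)]+a_{k+1}$. Summing over $k\ge1$ and applying \eqref{eq:jump} to $a_1$, we obtain
\[
 \cJ(u;t,x)\le\E\bigl[V^+(\tau_1\wedge T,X^0_{\tau_1\wedge T})\bigr]-\E\bigl[\ind_{\{\tau_1\le T\}}(V^+-\cM_{q_1}[V^+])(\tau_1,X^0_{\tau_1})\bigr].
\]
The first expectation is at most $\E[V^+(\theta,X^0_\theta)]$. The second integrand is non-negative, so we may restrict it to $\{\theta=\tau_1\}$.
\end{proof}

\section{The Value Function and a Criterion for Existence}\label{sec:value}

In this section the parameters are arbitrary within the model of Section~\ref{sec:model}.

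\subsection{A Problem of Control and Stopping}

A \emph{plan} is a pair $c=(\pi,\tau)$ on Wiener space, where $\tau\le T$ is a stopping time and $\pi$ is a $\Pi$-valued progressive process that vanishes after $\tau$. With the metric $\|\pi-\pi'\|_{L^2(\rd s\otimes\rd\P)}+\|\tau-\tau'\|_{L^1}$, the plans form a Polish space $\cP$. Let $X^{x,\pi}$ solve \eqref{eq:sde} from $x$ at time zero, driven by the canonical process, and put
\[
 \cE^c[h](t,x):=\E\bigl[h\bigl(t+\tau\wedge(T-t),\,X^{x,\pi}_{\tau\wedge(T-t)}\bigr)\bigr],\qquad h\in\cC.
\]
The filter solves an uncontrolled Lipschitz equation, and wealth is $w$ times a stochastic exponential with bounded coefficients. Hence the stopped state is continuous in probability as a function of $(t,x,c)$, the continuity in $(t,x)$ is uniform in $c$, and second moments are locally bounded in $x$, uniformly in $c$. It follows that $\cE^c[h](t,x)$ is jointly continuous and that the family $(\cE^c[h])_{c\in\cP}$ is equicontinuous.

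The following lemma lets us start a plan at a random state. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:paste}
Let $I$ be a Brownian motion for a filtration $\cG$, let $\theta\le T$ be a stopping time, and let $\xi$ be a square-integrable $\cG_\theta$-measurable state. Let $\cR\subset\ST\times\cP$ be a Borel set whose projection is $\ST$. Then there are a $\cG_\theta$-measurable random plan $c$ with $(\theta,\xi,c)\in\cR$ a.s., a $\Pi$-valued progressive control and a stopping time $\theta'\in[\theta,T]$ such that the corresponding solution of \eqref{eq:sde} from $(\theta,\xi)$ satisfies
\[
 \E\bigl[h(\theta',X_{\theta'})\,\big|\,\cG_\theta\bigr]=\cE^c[h](\theta,\xi),\qquad h\in\cC.
\]
\end{lemma}

At the end of a plan the investor either stops trading or buys an opinion. This suggests the reward
\[
 g:=\max\bigl\{U,\cM[V^+]\bigr\}.
\]
Since $\cM[V^+]=0$ on $\{w=K(t,0)\}$, the function $g$ is continuous. Superharmonicity with $\pi=0$ gives $V^+\ge U$. Thus $g\le V^+$ and $g\in\cC$.

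\begin{proposition}\label{prop:stop}
We have $V^+=\sup_{c\in\cP}\cE^c[g]$.
\end{proposition}

\begin{proof}
Denote the supremum by $\hat V$. It is continuous, and $g\le\hat V\le V^+$. Follow a constant control from $(t,x)$ until a deterministic time $s$, and continue by Lemma~\ref{lem:paste} with $\cR=\{\cE^c[g]\ge\hat V-\varepsilon\}$. The resulting plan shows that $\hat V(t,x)\ge\E[\hat V(s,X_s)]-\varepsilon$ for every $\varepsilon>0$. Hence $\hat V$ is superharmonic. Also $\hat V\ge U$ and $\hat V\ge\cM[V^+]\ge\cM[\hat V]$. The minimality of $V^+$ gives $V^+\le\hat V$.
\end{proof}

\begin{theorem}\label{th:value}
We have $V=V^+$ on $\ST$. In particular, $V$ is continuous and is the unique viscosity solution of \eqref{eq:qvi} in $\cC$ with $V(T,\cdot)=U$ and $V(t,0,p)=0$. If the supremum in Proposition~\ref{prop:stop} is attained at every state, then an optimal strategy exists for every initial state.
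\end{theorem}

\begin{proof}
Let $\varepsilon>0$, or $\varepsilon=0$ if the supremum is always attained. The closed sets
\[
 \cR_k:=\bigl\{(s,x',c):\cE^c[g](s,x')\ge V^+(s,x')-2^{-k-1}\varepsilon\bigr\},\qquad k\ge0,
\]
project onto $\ST$. Fix $(t,x)$ and suppose that a strategy has been defined up to and including the $k$-th purchase. On $\{\tau_k\le T\}$, apply Lemma~\ref{lem:paste} to $\cY^k$, $I^k$, $(\tau_k,\xi_k)$ and $\cR_k$, and use the resulting control until the resulting time $\theta'$. If $\cM[V^+]>U$ at $(\theta',X^k_{\theta'})$, set $\tau_{k+1}:=\theta'$ and $q_{k+1}:=\hat q(\theta',X^k_{\theta'})$. Otherwise make no further purchase and set $\pi:=0$ after $\theta'$.

This recursion defines an admissible strategy $u$. By \eqref{eq:jump}, the quantities in \eqref{eq:ak} satisfy
\[
 a_k-2^{-k-1}\varepsilon\le\E\bigl[\ind_{\{\tau_k\le T\}}g(\theta',X^k_{\theta'})\bigr]=\E[\ind_{A_k}U(W_T)]+a_{k+1}.
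\]
There are finitely many purchases and $\sup_sW_s$ is integrable, so $a_k\to0$. Summation gives $\cJ(u;t,x)\ge V^+(t,x)-\varepsilon$. Together with Theorem~\ref{th:known}, this proves all assertions.
\end{proof}

\subsection{On the Existence of Optimal Strategies}

From now on we write $V$ for $V^+$. The continuation region is
\[
 \cont:=\bigl\{(t,x)\in\ST:t<T,\ V(t,x)>\cM[V](t,x)\bigr\}.
\]
The following notion of conservation is borrowed from gambling theory \cite{DS}.

\begin{definition}
A plan $c=(\pi,\tau)$ is conserving at $(t,x)$ if $\cE^c[V](t,x)=V(t,x)$. A state in $\cont$ is regular if it admits a conserving plan with $\P[\tau>0]>0$.
\end{definition}

Since $V$ is superharmonic, a plan is conserving exactly if the value process is a martingale until the plan ends. The next result, proved in Appendix~\ref{app}, restricts where regularity can fail.

\begin{proposition}\label{prop:concave}
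If $V$ is strictly concave in wealth on a neighborhood of $(t,x)\in\cont$, then $(t,x)$ is regular.
\end{proposition}

\begin{theorem}\label{th:criterion}
An optimal strategy exists for every initial state in $\ST$ if and only if every state in $\cont$ is regular.
\end{theorem}

\begin{proof}
Step 1. Necessity. Let $u$ be optimal for $(t,x)\in\cont$ and put $\theta:=\tau_1\wedge T$. As $\cY^0$ is generated by $I^0$, the part of $u$ before $\theta$ defines a plan of duration $\theta-t$. It is conserving by Lemma~\ref{lem:upper}. If $\theta=t$ a.s., the same lemma gives $\cJ(u;t,x)\le\cM[V](t,x)<V(t,x)$, a contradiction. Hence $(t,x)$ is regular.

Step 2. Maximal conserving plans. Fix $(t,x)\in\ST$ and consider the plans with $\tau\le T-t$ that are conserving at $(t,x)$. Say that $(\pi',\tau')$ extends $(\pi,\tau)$ if $\tau'\ge\tau$ and $\pi'=\pi$ on $[0,\tau]$. Start with $c_1:=(0,0)$. Given $c_j$, choose a conserving extension $c_{j+1}$ whose expected duration is within $1/j$ of the supremum over all conserving extensions of $c_j$. The sequence converges in $\cP$ to a plan $c=(\pi,\tau)$ that extends each $c_j$, and $c$ is conserving by continuity. A conserving extension $(\pi',\tau')$ of $c$ also extends each $c_j$. Thus $\E[\tau']\le\E[\tau]+1/j$ for all $j$, and $\tau'=\tau$.

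Step 3. Sufficiency. Suppose that all states in $\cont$ are regular. Let $\cR$ consist of all $(s,x',c')$ such that $c'$ is conserving at $(s,x')$ and, if $(s,x')\in\cont$, has positive expected duration. This is a Borel set that projects onto $\ST$. Applying Lemma~\ref{lem:paste} at the endpoint $(t+\tau,X^{x,\pi}_\tau)$ of $c$ gives an extension of $c$. The choice $h=V$ shows that it is conserving. The choice $h(s,x')=s$ shows that its expected duration exceeds that of $c$, unless the endpoint lies outside $\cont$ almost surely. By Step~2, the latter must be the case. Outside $\cont$ we have $V=g$, so $\cE^c[g](t,x)=V(t,x)$. Since $(t,x)$ was arbitrary, Theorem~\ref{th:value} applies.
\end{proof}

\section{A Market without Optimal Strategies}\label{sec:example}

Throughout this section $T>0$ is arbitrary and
\begin{equation}\label{eq:market}
 N=2,\quad Q=0,\quad\mu=(1,-1)^\intercal,\quad\sigma=1,\quad\phi\text{ standard normal},\quad\alpha\in(1/2,1).
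\end{equation}
We write $\kappa:=1/\alpha\in(1,2)$, $\beta:=\kappa-1\in(0,1)$ and $\Pi=[m-\ell,m+\ell]$, and we assume that $\Pi\supseteq[-\kappa,\kappa]$.

\subsection{The Value after a Purchase}

For $p$ with positive entries we use the coordinate $y:=\frac12\log(p^1/p^2)$, and we identify a quality $q$ with $r:=q^2/(1-q)^2\in[0,\infty)$. Before the first purchase, It\^o's formula turns \eqref{eq:sde} into
\[
 \rd y_s=\tanh(y_s)\rd s+\rd I^0_s=\rd S_s/S_s,\qquad\rd W_s=\pi_sW_s\rd y_s.
\]
Thus $y$ generates $\cY^0$. It is a Brownian motion under the measure $\Q$ for which $\rd\P/\rd\Q$ equals $e^{-(s-t)/2}\cosh(y_s)/\cosh(y_t)$ on $\cY^0_s$. For a function $h$ of the state we put
\[
 \tilde h:=e^{(T-t)/2}\cosh(y)\,h.
\]
This transformation turns $\P$-expectations of $h$ at a stopping time into $\Q$-expectations of $\tilde h$.

Let $P_r$ denote convolution in $y$ with the normal law of mean zero and variance $r$. An opinion moves $y$ by $qZ/(1-q)^2=r\mu^\intercal Y+\sqrt r\cN$. The law of this jump has density $e^{-r/2}\cosh(y+\cdot)/\cosh(y)$ relative to that normal law. Writing $V_q:=\cM_q[V]$, we obtain
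\begin{equation}\label{eq:Vq}
 \tilde V_q(t,w,y)=e^{-r/2}P_r\bigl[\tilde V(t,w-K(t,q),\cdot)\bigr](y).
\end{equation}
Define
\[
 H(t,y):=P_{T-t}[\cosh^\kappa](y),\qquad\bar H(t,y):=e^{\kappa^2(T-t)/2}\cosh^\kappa(y),
\]
\[
 \lambda(t):=\frac1\beta\Bigl(\frac{\bar H(t,0)}{H(t,0)}-1\Bigr),\qquad\Psi(t,y,r):=e^{-r/2}P_r[H(t,\cdot)^\alpha](y).
\]
The function $H$ describes the Bayesian investor without opinions, as in \cite{KZ}, and $\bar H$ describes an investor who knows the drift. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:merton}
The following statements hold for every cost function $K$.
\begin{enumerate}[label=\roman*)]
\item $U(w)H^\alpha\le\tilde V\le U(w)\bar H^\alpha$.
\item If $K\ge w\lambda(t)$ on $[t,T]\times[0,1)$, then $\tilde V(t,w,y)=U(w)H(t,y)^\alpha$ for all $y\in\R$.
\item The function $\Psi$ is positive and smooth. For $t<T$ it is strictly increasing in $r$.
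\end{enumerate}
\end{lemma}

We shall work near a state $(t,w,y)=(0,1,y_0)$, at which the transformed value will be a number $v_0>0$. Given $y_0$ and $v_0$, define $\bar w(r)$ and $\eta(r)$ by
\begin{equation}\label{eq:eta}
 U(\bar w(r))\,\Psi(0,y_0,r)=v_0,\qquad\eta(r):=\frac{(1-\alpha)m}{\bar w(r)}+\frac{\Psi_y}{\Psi}(0,y_0,r).
\end{equation}
The function $\bar w$ is strictly decreasing. A single opinion of quality $r$, bought at price $1-\bar w(r)$, yields exactly $v_0$.

\begin{lemma}\label{lem:param}
There is $\bar m>0$, depending only on $\alpha$ and $T$, such that for each $m\in(0,\bar m)$ there are $y_0\in\R$, $v_0>0$, $k_0\in(0,1)$ and $0<r_1<r_2<r_3$ with
\begin{gather}
 v_0>U(1)H(0,y_0)^\alpha,\label{eq:p1}\\
 (1-k_0)\lambda(0)<k_0<1-\bar w(r_1),\label{eq:p2}\\
 \eta(r_2)=\min_{[r_1,r_3]}\eta<\min\{\eta(r_1),\eta(r_3)\}.\label{eq:p3}
\end{gather}
\end{lemma}

Condition \eqref{eq:p1} makes a first purchase worthwhile, and \eqref{eq:p2} will make a second one useless. Their compatibility is where we use $\alpha>1/2$. Condition \eqref{eq:p3} will bend the purchase region around the initial state.

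\subsection{Construction of the Cost Function}

Fix $m\in(0,\bar m)$ and the constants of Lemma~\ref{lem:param}. We introduce coordinates $(z,b)$ by
\[
 y=y_0+b+mt,\qquad w=\exp\bigl(\ell z+mb+\tfrac12(m^2-\ell^2)t\bigr),
\]
and write $\pi=m+\ell a$ with $a\in[-1,1]$. Before the first purchase,
\begin{equation}\label{eq:z}
 \rd z_s=a_s\rd b_s+\tfrac\ell2(1-a_s^2)\rd s.
\end{equation}
The function $D:=\exp(mb+m^2t/2)$ is a $\Q$-martingale along the state. Normalized to start at one, it is the density process of a measure $\check\Q$ under which $b$ is a Brownian motion. We write $\check\E$ for the corresponding expectation and $\check h:=\tilde h/D$. The map $h\mapsto\check h$ turns $\P$-expectations into $\check\Q$-expectations. Under $\check\Q$ the generator of $(s,z_s,b_s)$ is
\[
 \cL^a:=\partial_t+\tfrac12\partial_{bb}+a\partial_{zb}+\tfrac12a^2\partial_{zz}+\tfrac\ell2(1-a^2)\partial_z.
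\]

Buying quality $r$ at price $k\le w$, and never buying again, has transformed value
\[
 G(t,z,b;r,k):=U(w-k)\Psi(t,y,r)/D.
\]
For $k<w$ we have
\begin{equation}\label{eq:gradG}
 \frac{G_z}{G}=\frac{(1-\alpha)\ell w}{w-k},\qquad\frac{G_b}{G}=\frac{(1-\alpha)mw}{w-k}+\frac{\Psi_y}{\Psi}-m.
\end{equation}
At the origin and for $k=1-\bar w(r)$, this gives $G=v_0$ and $(G_z,G_b)=(\gamma_1(r),\gamma_2(r))$, where
\[
 \gamma_1(r):=v_0(1-\alpha)\ell/\bar w(r),\qquad\gamma_2(r):=v_0(\eta(r)-m).
\]
The function $\gamma_1$ is strictly increasing. Together with \eqref{eq:p3}, this shows that the constants
\[
 \rho:=\gamma_1(r_3)-\gamma_1(r_1),\qquad d:=\tfrac13\bigl(\min\{\gamma_2(r_1),\gamma_2(r_3)\}-\gamma_2(r_2)\bigr),\qquad A:=\frac d{2\rho}
\]
are positive. For a large integer $n$, our candidate for $\check V$ is the $C^{1,2}$ function
\begin{multline*}
 \varphi(t,z,b):=v_0+\gamma_1(r_2)z+(\gamma_2(r_2)+d)b\\
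 +\frac{n^5}2\bigl[z^2-t+A(b^2-t)\bigr]+n^6\Bigl[\frac12b(z^2-t)-\frac13|z|^3\Bigr].
\end{multline*}
The first bracket forces extreme positions, and the second selects $a=\sgn(z)$.

With $t_1:=6dn^{-6}$ we define an outer and an inner box by
\begin{align*}
 \cB&:=[0,2t_1]\times[-n^{-2},n^{-2}]^2,\\
 \cB_0&:=\bigl\{(t,z,b):0\le t\le t_1,\ \gamma_1(r_1)\le\gamma_1(r_2)+n^5z\le\gamma_1(r_3),\ -4\rho\le n^5b\le2\rho\bigr\}.
\end{align*}
Let $\partial^*\cB$ be the part of $\cB$ on which $t=2t_1$ or $\max\{|z|,|b|\}=n^{-2}$. We call $\{n^5b=2\rho\}$ the \emph{top face} of $\cB_0$. As $n\to\infty$, the box $\cB$ shrinks to the origin, and uniformly on $\cB$,
\begin{equation}\label{eq:asym}
\begin{gathered}
 \varphi=v_0+\tfrac12n^5(z^2+Ab^2)\bigl(1+O(n^{-1})\bigr)+O(n^{-1}),\qquad\varphi_z=O(n^3),\\
 \mathrm D^2_{(z,b)}\varphi=n^5\bigl(\diag[1,A]+O(n^{-1})\bigr).
\end{gathered}
\end{equation}
We take $n$ so large that $2t_1<T$, $\varphi>0$ on $\cB$, and $\cB_0\subset\cB\setminus\partial^*\cB$.

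The highest reservation price for quality $r$ at time $t\le2t_1$ is
\[
 \hat K(t,r):=\max_{|z|,|b|\le n^{-2}}\Bigl\{w-U^{-1}\Bigl(\frac{D\varphi}{\Psi(t,y,r)}\Bigr)\Bigr\}.
\]
For $k\le w$, the inequality $G\le\varphi$ holds at a point exactly if $k$ is at least the expression in braces, and the cases of equality correspond. By \eqref{eq:p2} we can fix $\epsilon>0$, independent of $n$, with $k_0+\epsilon r_3<1-\bar w(r_1)$. We set
\begin{equation}\label{eq:K}
 K(t,q):=\max\bigl\{\hat K(t\wedge2t_1,r),\,k_0+\epsilon r\bigr\}+(\lambda(0)+1)\frac{(t-t_1)^+}{t_1}.
\end{equation}
By Lemma~\ref{lem:merton}\,iii), $\hat K$ is locally Lipschitz and strictly increasing in $r$. Hence $K$ is a locally Lipschitz cost function with $K\ge k_0$. From now on $V$ is the value function for this cost.

\begin{lemma}\label{lem:constr}
For all sufficiently large $n$ the following statements hold.
\begin{enumerate}[label=\roman*)]
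\item On $\cB$ we have $\varphi_{zz}>\ell\varphi_z$ and, for $a\in[-1,1]$,
\[
 \cL^a\varphi=-n^6(|z|-az)-\tfrac12(1-a^2)(\varphi_{zz}-\ell\varphi_z)\le0.
\]
\item On $\cB$ we have $\check V_q=G(\,\cdot\,;r,K(t,q))\le\varphi$ for every affordable $q$.
\item On $\partial^*\cB$ we have $\check V\le\varphi$.
\item There is a continuous function $\Theta:\cB_0\to\R$ that vanishes exactly at the points where $\check V_q=\varphi$ for some affordable $q$. It is positive at the origin, and negative on all faces of $\cB_0$ other than $\{t=0\}$ and the top face.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1. Statements i) to iii). Direct computation gives $\varphi_t+\frac12(\varphi_{zz}+\varphi_{bb})=-n^6|z|$ and $\varphi_{zb}=n^6z$. Together with \eqref{eq:asym}, this proves i).

On $\cB$ we have $w\to1$ and $t\to0$. By \eqref{eq:p2}, the wealth left after an affordable purchase therefore satisfies $(w-K(t,q))\lambda(t)\le(w-k_0)\lambda(t)\le k_0$ for large $n$. Since $K\ge k_0$, Lemma~\ref{lem:merton}\,ii) and \eqref{eq:Vq} give $\check V_q=G(\,\cdot\,;r,K(t,q))$. This is at most $\varphi$ because $K\ge\hat K$, which proves ii).

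Where $\max\{|z|,|b|\}=n^{-2}$, the function $\varphi$ tends to infinity uniformly by \eqref{eq:asym}, while $\check V$ stays bounded by Lemma~\ref{lem:merton}\,i). From time $2t_1$ on we have $K\ge\lambda(0)+1$. Thus, for large $n$, Lemma~\ref{lem:merton}\,ii) gives $\check V=U(w)H^\alpha/D$ on the face $\{t=2t_1\}$. This converges uniformly to $U(1)H(0,y_0)^\alpha<v_0$, while $\varphi\ge v_0-O(n^{-1})$. Hence iii) holds.

Step 2. Definition and sign of $\Theta$. For a point of $\cB_0$, define $\bar r\in[r_1,r_3]$ by $\gamma_1(\bar r)=\gamma_1(r_2)+n^5z$. Uniformly on $\cB_0$,
\[
 \varphi=v_0+o(1),\qquad\varphi_z=\gamma_1(\bar r)+o(1),\qquad\varphi_b=\gamma_2(r_2)+d+An^5b-\tfrac12n^6t+o(1).
\]
At this point consider the equations $G=\varphi$ and $G_z=\varphi_z$ for the unknowns $r\ge0$ and $k<w$. By \eqref{eq:gradG} they are equivalent to
\[
 k=k^*:=w-(1-\alpha)\ell w\varphi/\varphi_z,\qquad\Psi(t,y,r)=D\varphi/U(w-k^*).
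\]
We have $k^*=1-\bar w(\bar r)+o(1)$, so the right-hand side of the second equation is $\Psi(0,y_0,\bar r)+o(1)$. The function $\Psi$ is continuous and strictly increasing in $r$, and $[r_1,r_3]$ is a compact subset of $(0,\infty)$. For large $n$ the second equation therefore has a unique solution $r^*$. It is continuous on $\cB_0$ and satisfies $r^*=\bar r+o(1)$ uniformly. Set $\Theta:=\varphi_b-G_b(\,\cdot\,;r^*,k^*)$. Then, uniformly on $\cB_0$,
\[
 \Theta=\gamma_2(r_2)-\gamma_2(\bar r)+d+An^5b-\tfrac12n^6t+o(1).
\]
At the origin this equals $d+o(1)$. Throughout $\cB_0$ we have $\gamma_2(r_2)-\gamma_2(\bar r)\le0$ and $An^5b\le d$. On the two faces where $\bar r\in\{r_1,r_3\}$ we have $\gamma_2(r_2)-\gamma_2(\bar r)\le-3d$. On the face $\{n^5b=-4\rho\}$ we have $An^5b=-2d$, and on $\{t=t_1\}$ we have $\frac12n^6t=3d$. Hence $\Theta\le-d+o(1)$ on these four faces.

Step 3. The zeros of $\Theta$. Suppose that $\check V_q=\varphi$ at $(t,z,b)\in\cB_0$ for an affordable $q$. Since $\varphi>0$, we have $K(t,q)<w$. By ii), $(z,b)$ is an interior local minimizer of $\varphi(t,\cdot)-G(t,\cdot\,;r,K(t,q))$, so the gradients agree there. Step~2 gives $(r,K(t,q))=(r^*,k^*)$, and thus $\Theta(t,z,b)=0$.

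Conversely, let $\Theta(t,z,b)=0$ and freeze $(r^*,k^*)$ at this point. For large $n$ we have $r^*\le r_3+1$, and $w-k^*\ge\bar w(r_3)/2$ on all of $\cB$. The spatial Hessian of $G(\,\cdot\,;r^*,k^*)$ on $\cB$ is therefore bounded, uniformly in $n$ and in the chosen point. By \eqref{eq:asym}, the function $\varphi(t,\cdot)-G(t,\cdot\,;r^*,k^*)$ is convex on $[-n^{-2},n^{-2}]^2$ for large $n$. Its value and gradient vanish at $(z,b)$, so its minimum is zero. This means that $\hat K(t,r^*)=k^*$. By the choice of $\epsilon$ we also have $k^*>k_0+\epsilon r^*$ for large $n$. Since $t\le t_1$, the quality $q$ corresponding to $r^*$ costs $K(t,q)=k^*<w$. By ii), $\check V_q=\varphi$ at $(t,z,b)$.
\end{proof}

\subsection{Non-Existence of Optimal Strategies}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume \eqref{eq:market}, let $T>0$, and let $\bar m$ be as in Lemma~\ref{lem:param}. Let $\Pi$ be a compact interval that contains $[-1/\alpha,1/\alpha]$ and has its midpoint in $(0,\bar m)$. Then there are a locally Lipschitz cost function $K$ and a relatively open set $\cO\subset\ST$, containing states with $t=0$, such that
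\[
 \cJ(u;t,x)<V(t,x)
\]
for every $(t,x)\in\cO$ and every admissible strategy $u$.
\end{theorem}

\begin{proof}
Fix $n$ as in Lemma~\ref{lem:constr} and let $K$ be given by \eqref{eq:K}. Choose $t_0>0$ and $0<\delta\le\rho n^{-5}/2$ such that $\cB_1:=[0,t_0]\times[-\delta,\delta]^2$ is contained in $\cB_0\cap\{\Theta>0\}$. Put
\[
 \cO:=\bigl\{(t,z,b):0\le t<t_0,\ |z|+|b|<\delta\bigr\}
\]
and fix an initial state $(t,z,b)\in\cO$. We use the convention $\sgn(0)=1$ and abbreviate $\zeta_s:=(s,z_s,b_s)$.

Step 1. We show that $\check V(t,z,b)\ge\varphi(t,z,b)$. For $h>0$, use the control $a_s:=\sgn(z_{t+jh})$ on $(t+jh,t+(j+1)h]$, $j\ge0$, and make no purchase. This control is adapted to $b$. By \eqref{eq:z} and L\'evy's theorem, $(z_s)$ is a $\check\Q$-Brownian motion and $\rd b_s=a_s\rd z_s$. The law of $(z_s)$ does not depend on $h$, so dominated convergence gives
\[
 e(h):=\check\E\int_t^T|a_s-\sgn(z_s)|^2\rd s\to0\quad\text{as }h\downarrow0.
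\]
Let $\theta$ be the first time at which $\zeta$ meets $\{\Theta=0\}$ or the top face of $\cB_0$. By Lemma~\ref{lem:constr}\,iv), $\theta<t_1$ and $\zeta$ stays in $\cB_0$ until $\theta$. In particular $|z_\theta|\le\rho n^{-5}$. Tanaka's formula gives $\int_t^\theta\sgn(z_s)\rd z_s\le|z_\theta|$, and therefore
\[
 b_\theta\le\tfrac32\rho n^{-5}+\int_t^\theta\bigl(a_s-\sgn(z_s)\bigr)\rd z_s.
\]
By Chebyshev's inequality, the event $F$ that $\zeta_\theta$ lies on the top face satisfies $\check\Q[F]\le4n^{10}e(h)/\rho^2$. Off $F$ we have $\Theta(\zeta_\theta)=0$, so $V\ge\cM[V]$ implies $\check V(\zeta_\theta)\ge\varphi(\zeta_\theta)$. Superharmonicity of $V$, It\^o's formula and Lemma~\ref{lem:constr}\,i) now yield
\[
 \check V(t,z,b)\ge\check\E[\check V(\zeta_\theta)]\ge\varphi(t,z,b)-n^6\,\check\E\int_t^\theta|z_s|\,|a_s-\sgn(z_s)|\,\rd s-\check\Q[F]\max_{\cB_0}\varphi.
\]
The last two terms vanish as $h\downarrow0$.

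Step 2. We show that an optimal strategy solves Tanaka's equation. Suppose that $u$ is optimal. Let $\zeta$ and $a$ now refer to its first stage $X^0$, and let $\theta$ be the minimum of $\tau_1$ and the hitting time of $\partial^*\cB$. By Step~1, Lemma~\ref{lem:upper}, Lemma~\ref{lem:constr}\,iii) and It\^o's formula,
\[
 \varphi(t,z,b)\le\check V(t,z,b)\le\varphi(t,z,b)+\check\E\int_t^\theta\cL^{a_s}\varphi(\zeta_s)\rd s-\check\E\bigl[\ind_{\{\theta=\tau_1\}}(\varphi-\check V_{q_1})(\zeta_\theta)\bigr].
\]
By Lemma~\ref{lem:constr}\,i) and ii), both expectations must vanish. Let
\[
 \vartheta:=t_0\wedge\inf\bigl\{s\ge t:\max\{|z_s|,|b_s|\}=\delta\bigr\}.
\]
On $\cB_1$ we have $\check V_q<\varphi$ for all affordable $q$. Hence $\tau_1>\vartheta$ almost surely, and so $\theta\ge\vartheta$. It follows that $|a_s|=1$ and $a_sz_s=|z_s|$ almost everywhere on $[t,\vartheta]$.

Let $\bar a:=a$ on $[t,\vartheta]$ and $\bar a:=1$ afterwards. Then $M:=z+\int_t^\cdot\bar a_s\rd b_s$ is a $\check\Q$-Brownian motion, adapted to the filtration of $b$, which coincides with $(z_s)$ on $[t,\vartheta]$. Its zero set is Lebesgue-null, so
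\begin{equation}\label{eq:tanaka}
 \rd M_s=\sgn(M_s)\rd b_s\quad\text{on }[t,\vartheta].
\end{equation}

Step 3. Conclusion. We localize the classical argument for Tanaka's equation; cf.\ \cite[Example 5.3.5]{KaS}. Let $\varsigma$ be the first zero of $M$. Up to $\varsigma\wedge\vartheta$ we have $|M_s|=|z|+b_s-b$. With positive probability, $(b_s)$ reaches the level $b-|z|>-\delta$ before time $t_0$ and before rising by $\delta-|z|-|b|$. On this event $\varsigma<\vartheta$. Therefore
\begin{equation}\label{eq:positive}
 \check\E[(\vartheta-\varsigma)^+]>0.
\end{equation}

Put $L:=b+\int_t^\cdot\sgn(M_s)\rd M_s$. By \eqref{eq:tanaka}, $\vartheta$ is the minimum of $t_0$ and the first time at which $\max\{|M_s|,|L_s|\}=\delta$, and
\[
 b_s=L_{s\wedge\vartheta}+M_s-M_{s\wedge\vartheta},\qquad s\in[t,T].
\]
Thus the path of $b$ equals $\Phi(M)$ for a measurable map $\Phi$, defined almost everywhere under the law of Brownian motion started at $z$. Consider the Brownian motion
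\[
 M':=z+\int_t^\cdot\bigl(1-2\ind_{\{\varsigma<s\le\vartheta\}}\bigr)\rd M_s.
\]
On $[t,\vartheta]$ we have $|M'|=|M|$ and $\sgn(M')\rd M'=\sgn(M)\rd M$. After $\vartheta$ the two processes have the same increments. Hence $\Phi(M')=\Phi(M)$, and the pairs of paths $(M,b)$ and $(M',b)$ have the same law. Since $M_T$ is a measurable function of the path of $b$, it follows that $M'_T=M_T$ almost surely. But $\check\E[(M_T-M'_T)^2]=4\check\E[(\vartheta-\varsigma)^+]$, which contradicts \eqref{eq:positive}.
\end{proof}

\begin{remark}\label{rem:random}
In this market the conclusion of \cite[Theorem 5.6]{KMZ} on existence fails, and by Theorem~\ref{th:criterion} some state in $\cont$ is not regular. Independent randomization does not change this. Suppose that the investor may also use the outcome $\omega'$ of an independent experiment $(\Omega',\mathcal F',\P')$, for instance a uniform variable or a second Brownian motion. Such a strategy is a measurable family $(u^{\omega'})$ of admissible strategies. By Fubini's theorem its expected utility is $\int\cJ(u^{\omega'};t,x)\,\P'(\rd\omega')$, which is strictly less than $V(t,x)$ for $(t,x)\in\cO$.
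\end{remark}

\appendix
\section{Proofs of the Auxiliary Results}\label{app}

\paragraph{Proof of Lemma~\ref{lem:paste}.}
By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, a Borel subset of a product of Polish spaces has a universally measurable selector on its projection. Such a selector for $\cR$ agrees with a Borel map almost everywhere under the law of $(\theta,\xi)$. Evaluating this map at $(\theta,\xi)$ defines $c$.

As $\cP$ is separable, there are countably valued $\cG_\theta$-measurable random plans $c_j$ within distance $2^{-j}$ of $c$. Apply $c_j$ to the Brownian motion $I_{\theta+\cdot}-I_\theta$, which is independent of $\cG_\theta$, and stop at time $T$ at the latest. This gives a progressive control $\pi_j$ and a stopping time $\theta_j'\in[\theta,T]$, for which the asserted identity holds with $c_j$ in place of $c$. Conditioning on $\cG_\theta$ shows that $(\pi_j)$ is Cauchy in $L^2(\rd s\otimes\rd\P)$ and $(\theta'_j)$ is Cauchy in $L^1$. The limits are a $\Pi$-valued progressive control and a stopping time $\theta'$. The stopped states converge in probability and are bounded in $L^2$. Together with the continuity of $c\mapsto\cE^c[h]$, this allows us to pass to the limit in the identity.\fakeQED

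\paragraph{Proof of Proposition~\ref{prop:concave}.}
If $V(t,x)=U(w)$, the plan $(0,T-t)$ is conserving. Otherwise $V(t,x)>g(t,x)$ and $w>0$. Choose $0<\delta<\min\{w,T-t\}$ such that, on the compact set
\[
 O:=\bigl\{(t+s,w',p')\in\ST:0\le s\le\delta,\ |w'-w|\le\delta,\ |p'-p|\le\delta\bigr\},
\]
$V$ is strictly concave in wealth and $V>g$.

Step 1. A maximizing sequence. Take plans $c_j=(\pi^j,\tau^j)$ with $\tau^j\le T-t$ and $\cE^{c_j}[g](t,x)\to V(t,x)$. Their states $X^j=(W^j,p)$ share the same filter. Let $\theta_j$ be the first time $s$ at which $\max\{s,|W^j_s-w|,|p_s-p|\}=\delta$. Since $\cE^{c_j}[V-g](t,x)\to0$ and $\min_O(V-g)>0$, we have $\P[\tau^j<\theta_j]\to0$. By superharmonicity, the expected value of $V$ along $X^j$ at time $\theta_j\wedge\tau^j$ is at least $\cE^{c_j}[g](t,x)$. As $V$ is bounded on $O$, there are numbers $\varepsilon_j\to0$ such that
\begin{equation}\label{eq:almost}
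 V(t,x)-\varepsilon_j\le\E\bigl[V(t+\vartheta,X^j_\vartheta)\bigr]\le V(t,x)
\end{equation}
for $\vartheta=\theta_j$, and hence for every stopping time $\vartheta\le\theta_j$.

Step 2. The Cauchy property. Let $\theta:=\theta_i\wedge\theta_j$. The average $\frac12(W^i+W^j)$ is the wealth process of the $\Pi$-valued control $(\pi^iW^i+\pi^jW^j)/(W^i+W^j)$. Superharmonicity and \eqref{eq:almost} give
\[
 \E\Bigl[V\bigl(t+\theta,\tfrac12(W^i_\theta+W^j_\theta),p_\theta\bigr)-\tfrac12V(t+\theta,X^i_\theta)-\tfrac12V(t+\theta,X^j_\theta)\Bigr]\le\tfrac12(\varepsilon_i+\varepsilon_j).
\]
By strict concavity and compactness of $O$, it follows that $W^i_\theta-W^j_\theta\to0$ in probability as $i,j\to\infty$. Consider the equivalent measure under which $I+\int_0^\cdot\mu^\intercal p_s\rd s/\sigma$ is a Brownian motion. It does not depend on $i$ or $j$. Under it, $W^i-W^j$ stopped at $\theta$ is a martingale bounded by $2\delta$. Doob's inequality and the It\^o isometry show that
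\[
 \sup_{s\le\theta}|W^i_s-W^j_s|+\int_0^\theta|\pi^i_sW^i_s-\pi^j_sW^j_s|^2\rd s\to0
\]
in probability. Wealth is at least $w-\delta$ on $O$, so $\int_0^\theta|\pi^i_s-\pi^j_s|^2\rd s\to0$ in probability as well.

Step 3. A common time interval. Passing to a subsequence, we may assume that the variables $e_j:=\sup_{s\le\theta_j\wedge\theta_{j+1}}|W^j_s-W^{j+1}_s|$ are almost surely summable. Fix an outcome for which they are, and choose $j_0$ with $\sum_{j\ge j_0}e_j<\delta/2$. Choose $s_0\in(0,\theta_{j_0})$ with $|W^{j_0}-w|<\delta/2$ on $[0,s_0]$. By induction on $j\ge j_0$, we have $\theta_j>s_0$ and $|W^j-w|<\delta/2+\sum_{j_0\le i<j}e_i$ on $[0,s_0]$. Thus the stopping time $\tau:=\inf_j\theta_j$ is almost surely positive. By Step~2, the plans $(\pi^j\ind_{[0,\tau]},\tau)$ converge in $\cP$. Their limit is conserving by \eqref{eq:almost}.\fakeQED

\paragraph{Proof of Lemma~\ref{lem:merton}.}
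Step 1. Statement i). We may assume that $w>0$. Put $c:=w/H(t,y)$. The feedback $\pi=H_y/H$ takes values in $[-\kappa,\kappa]$ and, without purchases, produces the wealth $W_s=cH(s,y_s)$. Its transformed expected utility is
\[
 \E^\Q\bigl[\cosh(y_T)\,U(c\cosh^\kappa y_T)\bigr]=U(c)H(t,y)=U(w)H(t,y)^\alpha.
\]
For the upper bound, the wealth of any strategy is dominated by the wealth $\hat W$ obtained from the same $\pi$ without fees. The relative drift of $\hat W^{1-\alpha}$ is $(1-\alpha)(\pi\mu^\intercal Y-\alpha\pi^2/2)\le\beta/2$. Hence $V\le U(w)e^{\beta(T-t)/2}$, which is the claim.

Step 2. Statement ii). Since $(\cosh^\kappa)''=\kappa^2\cosh^\kappa-\kappa\beta\cosh^{\kappa-2}$, we have
\begin{equation}\label{eq:gap}
 (\bar H-H)(t,y)=\frac{\kappa\beta}2\int_0^{T-t}e^{\kappa^2(T-t-s)/2}P_s[\cosh^{\kappa-2}](y)\,\rd s.
\end{equation}
The function $\cosh^{\kappa-2}$ is even and decreasing in $|y|$, so its Gaussian averages are largest at zero. Thus $(\bar H-H)(s,y')\le(\bar H-H)(t,0)$ for all $s\ge t$ and $y'\in\R$. Moreover, $H(t,\cdot)$ is even and convex, so $c\le w/H(t,0)$. The hypothesis therefore implies
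\begin{equation}\label{eq:feebound}
 c\,(\bar H-H)(s,y')/\beta\le w\lambda(t)\le K(s,q),\qquad s\ge t,\ y'\in\R,\ q\in[0,1).
\end{equation}
Young's inequality gives $U(w')h^\alpha\le c^{-\alpha}(w'+ch/\beta)$ for $w',h\ge0$, with equality if $w'=ch$. Define
\[
 f(s,w',y'):=c^{-\alpha}\bigl(w'+cH(s,y')/\beta\bigr).
\]
Then $\tilde V(T,\cdot)\le f(T,\cdot)$. Since $e^{-r/2}P_r[\bar H^\alpha]=\bar H^\alpha$, statement i), \eqref{eq:Vq} and \eqref{eq:feebound} show that, for $s\ge t$ and affordable $q$,
\[
 \tilde V_q(s,w',y')\le U(w'-K(s,q))\bar H^\alpha\le c^{-\alpha}\bigl(w'-K(s,q)+c\bar H/\beta\bigr)\le f(s,w',y').
\]
Along the first stage of any strategy, $f$ is a non-negative local $\Q$-martingale. Lemma~\ref{lem:upper} with $\theta=\tau_1\wedge T$ now gives $\tilde V(t,w,y)\le f(t,w,y)=U(w)H(t,y)^\alpha$.

Step 3. Statement iii). Each derivative of $H$ is bounded by a multiple of $H$. Hence each derivative of $H^\alpha$ is bounded by a multiple of $\cosh y$, and $\Psi$ is smooth. For $t<T$, the number $H(t,y)^\alpha$ is the $L^\kappa$-norm of $\cosh(y+\sqrt{T-t}\,\cN_1)$. For different $y$ these random variables are not proportional. Minkowski's integral inequality is therefore strict and gives $P_r[H^\alpha]>e^{r/2}H^\alpha$ for $r>0$. The semigroup property yields strict monotonicity in $r$.\fakeQED

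\paragraph{Proof of Lemma~\ref{lem:param}.}
Step 1. The level $v_0$. Let $R:=(\bar H(0,0)/H(0,0))^{1/\beta}$, which exceeds one by \eqref{eq:gap}. Since $\beta<1$, we have $\lambda(0)=(R^\beta-1)/\beta<R-1$. We can thus choose $k_0\in(0,1)$ and $\Lambda$ with
\[
 1+\lambda(0)<\frac1{1-k_0}<\Lambda<R.
\]
This gives the first inequality in \eqref{eq:p2}. For each $y_0$ set $v_0:=U(1/\Lambda)\bar H(0,y_0)^\alpha$. Then \eqref{eq:p1} is equivalent to $(\bar H/H)(0,y_0)^{1/\beta}>\Lambda$, which holds for all $y_0$ in some interval $[0,\bar y]$ with $\bar y>0$. Put $\bar m:=\tanh(\bar y)/\Lambda$.

Step 2. Expansion of $\eta$. The function $\chi:=\bar H(0,\cdot)^\alpha-H(0,\cdot)^\alpha$ is positive and even. By \eqref{eq:gap} and $H\ge\cosh^\kappa$, it satisfies $\chi\le\alpha H^{\alpha-1}(\bar H-H)\le C\cosh^{-\beta}$. Dominated convergence gives
\[
 r\,\partial_y\log P_r[\chi](y_0)=\frac{\int(y-y_0)\chi(y)e^{-(y-y_0)^2/(2r)}\rd y}{\int\chi(y)e^{-(y-y_0)^2/(2r)}\rd y}\longrightarrow-y_0\quad\text{as }r\to\infty.
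\]
Let $\varepsilon(r):=e^{-r/2}P_r[\chi](y_0)/\bar H(0,y_0)^\alpha$, which is positive and $O(e^{-r/2})$. At $(0,y_0,r)$ we have $\Psi=\bar H^\alpha(1-\varepsilon(r))$ and
\[
 \frac1{\bar w(r)}=\Lambda(1-\varepsilon(r))^{1/(1-\alpha)},\qquad
 \frac{\Psi_y}{\Psi}=\frac{\tanh y_0-\varepsilon(r)\,\partial_y\log P_r[\chi](y_0)}{1-\varepsilon(r)}.
\]
Consequently $\bar w(r)\to1/\Lambda<1-k_0$. With $\eta_\infty:=(1-\alpha)m\Lambda+\tanh y_0$, we obtain
\begin{equation}\label{eq:expansion}
 \eta(r)-\eta_\infty=\varepsilon(r)\Bigl[\tanh y_0-m\Lambda+\frac{y_0}r+o\Bigl(\frac1r\Bigr)\Bigr].
\end{equation}

Step 3. Choice of $y_0$ and the qualities. Let $m\in(0,\bar m)$ and define $y_*\in(0,\bar y)$ by $\tanh y_*=m\Lambda$. For $y_0=y_*$, the bracket in \eqref{eq:expansion} is eventually positive. Hence there is $r_1>0$ with $\eta(r_1)>\eta_\infty$ and $\bar w(r_1)<1-k_0$. By continuity, both inequalities persist for some $y_0\in(0,y_*)$, which we now fix. For this $y_0$ the bracket is eventually negative, so there is $r'>r_1$ with $\eta(r')<\eta_\infty$. Since $\eta(r)\to\eta_\infty$, there is $r_3>r'$ with $\eta(r_3)>\eta(r')$. Any minimizer $r_2$ of $\eta$ on $[r_1,r_3]$ then satisfies \eqref{eq:p3}.\fakeQED

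\end{document}
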